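\documentclass[11pt,a4paper]{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\CG}{C}
\DeclareMathOperator{\SEL}{SEL}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Finding and Reaching Equilibria in Matroid Congestion Games with Priorities:
A Polynomial Algorithm and a Dichotomy for Nonsaturating Delay Functions}
\author{Claude}
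\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priority-based congestion games, introduced by Takazawa (2024), combine congestion games with two-sided markets with ties. Every resource ranks the players in its own way, and the delay $d(x,y)$ of a player depends on the numbers $x$ and $y$ of the users ranked above her and level with her. Singleton and matroid games of this kind have pure Nash equilibria, and their efficient computation was left open. In this paper, we solve this problem for non-player-specific games, and show that finding an equilibrium and reaching one by selfish moves are very different tasks. First, we find an equilibrium of every such matroid game in polynomial time. Second, we prove a dichotomy for the games obtained by affinely rescaling a given set of rational-valued delay functions that attain no maximum. If these functions all depend only on $x$, or all depend only on $x+y$, then an equilibrium of a matroid game can be reached from any strategy profile by polynomially many better responses. In every other case, there are $n$-player singleton games and initial profiles from which \emph{every} sequence of better responses needs $2^{\Omega(n)}$ steps, and finding a reachable equilibrium is PSPACE-hard. The PSPACE-hardness holds even for unit jobs on related machines that break ties uniformly at random. In contrast, short sequences always exist in the non-player-specific singleton games with infinite delays of Ackermann, Goldberg, Mirrokni, R\"oglin, and V\"ocking (2008).
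\end{abstract}

\section{Introduction}
\label{SECintro}

A pure Nash equilibrium is a convincing prediction only if the players can arrive at it in reasonable time. In the \emph{congestion games} of Rosenthal \cite{Ros73}, selfish moves always lead to an equilibrium, but exponentially many of them may be unavoidable \cite{FPT04}. \emph{Singleton} and \emph{matroid} games are the classical exception. In these games, all sequences of best responses are short \cite{ARV08,IMNSS05}, and a short sequence of better responses exists even if the delay functions are player-specific \cite{ARV09,Mil96}.

Ackermann, Goldberg, Mirrokni, R\"oglin, and V\"ocking \cite{AGMRV08} connected congestion games to \emph{two-sided markets with ties} by letting each resource rank the players. A resource serves its top-ranked users and gives an infinite delay to the rest. They computed equilibria of singleton and matroid games in polynomial time, and asked for a model in which lower-ranked users are slowed down instead of being rejected.

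Bil\`o and Vinci \cite{BV23} studied such a model with affine delays and \emph{consistent} priorities, that is, with one ranking common to all resources. Takazawa \cite{Tak24} unified the two models into \emph{priority-based congestion games}. Here the rankings may be inconsistent, and the delay $d_e(x,y)$ of a player on a resource $e$ depends on the number $x$ of the users ranked above her and the number $y$ of those ranked level with her, herself included. Takazawa proved that singleton and matroid games have pure Nash equilibria, and that short sequences of better responses exist under consistent priorities.

Under inconsistent priorities, which are what makes the model a two-sided market, the existence proof uses a lexicographic potential and gives no polynomial bound. Two questions thus remain (see Table \ref{TABprev}). The first, raised in \cite{Tak24}, is whether an equilibrium can be computed efficiently. The second is whether the players can reach one by themselves.

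\begin{table}[ht]
\centering
\caption{Previous results on non-player-specific singleton and matroid games. ``Short Sequence'' means that polynomially many better responses can lead from any strategy profile to a pure Nash equilibrium (PNE).}
\label{TABprev}
\small
\begin{tabular}{lll}
\toprule
 & \textbf{Computing a PNE} & \textbf{Short Sequence} \\ \midrule
No priorities & Polynomial \cite{ARV08,IMNSS05} & Yes \cite{ARV08,IMNSS05} \\
Consistent priorities & Polynomial \cite{AGMRV08,Tak24} & Yes \cite{AGMRV08,Tak24} \\
Inconsistent, infinite delays & Polynomial \cite{AGMRV08} & --- \\
Inconsistent, finite delays & --- & --- \\ \bottomrule
\end{tabular}
\end{table}

We answer both questions for non-player-specific games. The answer to the first is positive for all delay functions. A greedy algorithm finds an equilibrium of every matroid game, and also of every generalized correlated two-sided matroid market of \cite{Tak24}.

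Our main contribution is a dichotomy for the second question. It covers the delay functions that attain no maximum, including all unbounded ones, where each resource may rescale its function affinely. Short sequences are guaranteed in exactly two cases: all delays depend only on $x$, or all delays depend only on $x+y$. In every other case, singleton games can force the players to carry out a PSPACE-complete computation, in whatever order they move. This happens already for unit jobs on related machines, when each machine serves its priority classes in turn and orders each class at random. On the other hand, we show that short sequences exist in the singleton games of Ackermann et al. Hence the step from infinite to finite delays preserves the existence and the computability of equilibria, but not their efficient reachability. Table \ref{TABours} lists these results.

\begin{table}[ht]
\centering
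\caption{Our results on non-player-specific games with inconsistent priorities. In the last row, the functions attain no maximum and may be rescaled affinely.}
\label{TABours}
\small
\begin{tabular}{lll}
\toprule
\textbf{Delay Functions} & \textbf{Games} & \textbf{Result} \\ \midrule
Arbitrary & Matroid & Polynomial algorithm (Theorem \ref{THMgreedy}) \\ \midrule
All depend only on $x$ & Matroid & Short sequence (Theorem \ref{THMopt}) \\
All depend only on $x+y$ & Matroid & Short sequence (Theorem \ref{THMpes}) \\
Infinite delays of \cite{AGMRV08} & Singleton & Short sequence (Corollary \ref{CORinf}) \\ \midrule
Any other set & Singleton &
\begin{tabular}{@{}l@{}} $2^{\Omega(n)}$ steps can be necessary, and finding a\\ reachable PNE is PSPACE-hard (Theorem \ref{THMmain})\end{tabular} \\ \bottomrule
\end{tabular}
\end{table}

Several earlier works are close to ours. Ravindran Vijayalakshmi, Schr\"oder, and Tamir \cite{RST19} constructed equilibria greedily for unweighted players under resource-dependent priorities without ties. Our algorithm handles ties by adapting the greedy method for resource allocation over polymatroids \cite{FG86,Fuj80}; see \cite{DFM17} for polymatroid methods in games without priorities. Our short sequences follow chains of displaced players, as in \cite{ARV09,Mil96}. A gap between computing and reaching an equilibrium is known for symmetric network congestion games \cite{ARV08,FPT04}, and circuits have been simulated by congestion games before \cite{SV08}. Those constructions use strategies consisting of several resources. Our circuit components and handshake protocols come from asynchronous circuit design \cite{Ber93,MB59,SF01}. The new step is to realize them by unweighted players who choose between two single resources.

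Section \ref{SECpre} recalls the model, and Section \ref{SECdich} states the dichotomy. The algorithm is given in Section \ref{SECgreedy}. Sections \ref{SECshort} and \ref{SEClong} prove the positive and the negative side of the dichotomy, respectively. A mark $(\star)$ indicates that the proof is in Appendix \ref{APP}.

\section{Preliminaries}
\label{SECpre}

We write $\ZZ_+$ and $\RR_+$ for the nonnegative integers and reals, and $\ZZ_{++}$ for the positive integers.

\subsection{Priority-Based Congestion Games}

A \emph{delay function} is a function $d\colon \ZZ_+\times\ZZ_{++}\to\RR_+$ that is nondecreasing in both arguments and satisfies
\begin{align}
\label{EQaxiom}
d(x,y)\le d(x+y-1,1).
\end{align}
A \emph{priority-based congestion game} \cite{Tak24} is a tuple
$$
(N,E,(\cS_i)_{i\in N},(p_e)_{e\in E},(d_e)_{e\in E})
$$
with $n=|N|$ players and $m=|E|$ resources. Player $i$ chooses a strategy $S_i\in\cS_i\subseteq 2^E$. Resource $e$ has a delay function $d_e$ and a priority function $p_e\colon N\to\ZZ_{++}$, and $i$ is \emph{ahead of} $j$ at $e$ if $p_e(i)<p_e(j)$. In a strategy profile $S=(S_i)_{i\in N}$, let $n_e^{<q}$, $n_e^{q}$, and $n_e^{\le q}$ count the users $j$ of $e$ with $p_e(j)<q$, $p_e(j)=q$, and $p_e(j)\le q$. A user $i$ of $e$ with $p_e(i)=q$ receives the delay $d_e(n_e^{<q},n_e^q)$, and her cost is the sum of her delays.

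A \emph{better response} is a change of strategy by one player that strictly lowers her cost. A profile without better responses is a \emph{pure Nash equilibrium}. It is \emph{reachable} from $S$ if a sequence of better responses leads from $S$ to it.

In a \emph{generalized correlated two-sided market with ties} \cite{Tak24}, the values $p_e(i)$ are nonnegative real costs, and the delay is $d_e(q,n_e^{<q},n_e^q)$. Here $d_e(q,x,y)$ is nondecreasing in $q$ and is a delay function for each fixed $q$. Priority-based congestion games are the case in which it does not depend on $q$.

\subsection{Matroid Games and Exchanges}

In a \emph{singleton game}, all strategies have one element. In a \emph{matroid game}, each $\cS_i$ is the base family of a matroid on $E$; this includes singleton games. In algorithmic statements, matroids are given by independence oracles, and delays by tables of rational numbers.

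Given a profile, the \emph{weight} $w_i(e)$ is the delay that $i$ receives from $e$, or would receive if she joined $e$. It depends only on the other players, and the cost of $i$ is $\sum_{e\in S_i}w_i(e)$. An \emph{exchange} $(i,e,e')$ replaces $S_i$ by a base $S_i-e+e'$, where $e\in S_i$ and $e'\notin S_i$. Its \emph{value} is $w_i(e')$, and it is \emph{improving} if $w_i(e')<w_i(e)$. We use two standard facts (cf.\ \cite{ARV09,Sch03}).

\begin{lemma}[$\star$]
\label{LEMmatroid}
Let $B$ be a base of a matroid with weights $w$.
\begin{enumerate}
\item[(a)] $B$ has minimum weight if and only if there is no base $B-e+e'$ with $w(e')<w(e)$.
\item[(b)] If $B$ has minimum weight, and loses this property when the weight of one element $e\in B$ is raised, then some base $B-e+e'$ has minimum weight afterwards.
\end{enumerate}
\end{lemma}

By (a), a profile of a matroid game is an equilibrium if and only if it has no improving exchange. Also, a minimum base remains minimum when weights inside it are lowered or weights outside it are raised.

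The following theorem is our starting point.

\begin{theorem}[\cite{Tak24}]
\label{THMtak}
In a priority-based singleton congestion game, every sequence of better responses is finite. If the priorities are consistent, then an equilibrium is reachable from every profile in polynomially many steps.
\end{theorem}

\section{Our Dichotomy}
\label{SECdich}

A delay function $d$ is \emph{optimistic} if $d(x,y)$ depends only on $x$, and \emph{pessimistic} if it depends only on $x+y$. In the former case, every player is charged as if she came first among the players tied with her, and in the latter as if she came last. We call $d$ \emph{nonsaturating} if it attains no maximum. This holds, for example, if $d$ is unbounded or strictly increasing in $x$.

For a set $\cD$ of delay functions, let $\cG(\cD)$ be the class of priority-based congestion games in which every $d_e$ has the form $\alpha_e d+\beta_e$ with $d\in\cD$ and rational numbers $\alpha_e>0$ and $\beta_e\ge0$. The problem $\textsc{Reach}(\cD)$ takes a singleton game in $\cG(\cD)$, a profile $S$, a player $i$, and a resource $e$. It asks whether $i$ uses $e$ in some pure Nash equilibrium reachable from $S$.

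\begin{theorem}
\label{THMmain}
Let $\cD$ be a set of rational-valued nonsaturating delay functions.
\begin{enumerate}
\item[(i)] Suppose that all functions in $\cD$ are optimistic, or that all are pessimistic. Then, for every matroid game in $\cG(\cD)$ and every initial profile, a sequence of at most $m^2n^3$ better responses leading to a pure Nash equilibrium can be found in polynomial time.
\item[(ii)] Otherwise, for infinitely many $n$, there are an $n$-player singleton game in $\cG(\cD)$ and a profile from which every sequence of better responses leading to an equilibrium has length $2^{\Omega(n)}$. Moreover, $\textsc{Reach}(\cD)$ is PSPACE-complete. Both lower bounds hold for instances in which each player has at most two strategies and exactly one equilibrium is reachable. In particular, finding a reachable equilibrium is PSPACE-hard.
\end{enumerate}
\end{theorem}

With at most two strategies per player there are at most $2^n$ profiles, and by Theorem \ref{THMtak} none is visited twice. Hence the bound in (ii) is optimal for such games up to the constant in the exponent.

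As an example, let $\cD$ consist of the single function $x+\theta y$ with a rational $\theta\in[0,1]$. Then (i) applies for $\theta\in\{0,1\}$, and (ii) applies for every other $\theta$. The function $x+(y+1)/2$ of Bil\`o and Vinci \cite{BV23} also falls under (ii). For this function we can remove both the constants $\beta_e$ and the restrictions on the strategies.

\begin{corollary}[$\star$]
\label{CORmachines}
Consider $n$ unit jobs and machines with different speeds, where every job may use every machine. Each machine has its own priority classes, serves them in order, and orders each class uniformly at random. Each job minimizes its expected completion time. Then finding a pure Nash equilibrium reachable from a given assignment is PSPACE-hard. For infinitely many $n$, there are instances in which reaching an equilibrium requires $2^{\Omega(n^{1/3})}$ better responses.
\end{corollary}

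\section{Computing a Pure Nash Equilibrium}
\label{SECgreedy}

The algorithm decides how many players of each priority use each resource, and assigns the players only at the end.

\begin{theorem}
\label{THMgreedy}
A pure Nash equilibrium of a generalized correlated two-sided matroid market with ties can be computed in polynomial time. In particular, this holds for every priority-based matroid congestion game with inconsistent priorities.
\end{theorem}

\begin{proof}
Let $\mathbf M$ be the direct sum of the players' matroids, with ground set $N\times E$. Its bases are the strategy profiles. Partition $N\times E$ into the nonempty \emph{classes} $\{(i,e)\colon p_e(i)=q\}$, indexed by $e$ and $q$. A nonnegative integer vector $y=(y_P)$ indexed by the classes is \emph{feasible} if $\mathbf M$ has an independent set with exactly $y_P$ elements in each class $P$. Feasibility can be tested, and such a set found, by matroid intersection \cite{Sch03}. A nonnegative integer vector below a feasible vector is feasible.

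Start with $y=0$ and with all classes \emph{open}. For a resource $e$ having an open class, let $P$ be its open class with the smallest value $q$, and let $x$ be the sum of $y$ over the closed classes of $e$. The \emph{offer} of $e$ is $d_e(q,x,y_P+1)$. While some class is open, select a resource with the smallest offer, and consider its class $P$. If increasing $y_P$ by one keeps $y$ feasible, do so. Otherwise, close $P$. There are at most $2mn$ iterations.

The successive offers of a resource are nondecreasing. This is clear when $y_P$ is increased. When $P$ is closed and the next class has value $q'>q$, monotonicity and \eqref{EQaxiom} give
$$
d_e(q,x,y_P+1)\le d_e(q,x+y_P,1)\le d_e(q',x+y_P,1).
$$
Hence the sequence of all selected offers is nondecreasing.

Take an independent set realizing the final vector $y$. No coordinate of $y$ can be increased, since this was already impossible when its class was closed. So the set is a base, that is, a profile. Consider an exchange $(i,e,e')$ in this profile, and let $P\ni(i,e)$ and $P'\ni(i,e')$. Then $w_i(e)$ is the offer at which $y_P$ was last increased, and $w_i(e')$ is the offer at which $P'$ was closed.

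Let $\mathbf 1_P$ denote a unit vector, and let $y'$ be the vector at the time $P'$ was closed. The exchange shows that $y-\mathbf 1_P+\mathbf 1_{P'}$ is feasible. If $y_P$ had been increased after $P'$ was closed, then $y'+\mathbf 1_{P'}\le y-\mathbf 1_P+\mathbf 1_{P'}$ would be feasible, and $P'$ would not have been closed. Thus $w_i(e)\le w_i(e')$, and no exchange is improving.
\end{proof}

\section{Short Sequences of Better Responses}
\label{SECshort}

This section proves Theorem \ref{THMmain}(i); the functions need not be nonsaturating here. For a number $t$, put $w_i^t(e)=\min\{w_i(e),t\}$. By Lemma \ref{LEMmatroid}(a),
\begin{align}
\label{EQtrunc}
\mbox{no improving exchange has value below $t$}
\iff
\mbox{each $S_i$ is a minimum base for $w_i^t$}.
\end{align}

\subsection{Optimistic Delay Functions}

\begin{theorem}
\label{THMopt}
In a priority-based matroid congestion game with optimistic delay functions, a sequence of at most $m^2n^2$ better responses from any given profile to an equilibrium can be found in polynomial time.
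\end{theorem}

\begin{proof}
Always perform an improving exchange $(i,e,e')$ of minimum value $t$. It affects only the weights of the players behind $i$ at $e$ or at $e'$. At $e$, these weights remain at least $w_i(e)>t$. At $e'$, they were at least $w_i(e')=t$ and do not decrease. Hence no function $w_j^t$ changes, and every weight above $t$ stays above $t$. Since $w_i^t(e)=w_i^t(e')$, the new base of $i$ is again minimum for $w_i^t$.

By \eqref{EQtrunc}, the values of the performed exchanges never decrease. As long as they equal $t$, player $i$ cannot return to $e$. Thus each of the at most $mn$ possible values occurs at most $mn$ times.
\end{proof}

If no priority function has ties, then only the values $d_e(x,1)$ matter. Theorem \ref{THMopt} therefore covers all delay functions in that case.

\subsection{Pessimistic Delay Functions and Rejection}

We allow each resource to reject a player who has too many users ahead of her. Pessimistic functions are the case $K_e=\infty$ of the next theorem.

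\begin{theorem}
\label{THMpes}
Suppose that the delays of a priority-based matroid congestion game satisfy, for $x+y\le n$,
$$
d_e(x,y)=
\begin{cases}
\phi_e(x+y) & (x<K_e),\\
L & (x\ge K_e),
\end{cases}
$$
where $\phi_e$ is nondecreasing, $K_e\in\ZZ_{++}\cup\{\infty\}$, and $L>\max_e\phi_e(n)$ is a real number. Then a sequence of at most $m^2n^3$ better responses from any given profile to an equilibrium can be found in polynomial time.
\end{theorem}

\begin{proof}
Say that $i$ is \emph{blocked} at $e$ if at least $K_e$ users of $e$ are ahead of her. When a blocked player leaves $e$, no weight changes. An improving exchange never enters a resource at which the mover is blocked.

We proceed in rounds. Let $t$ be the minimum value of an improving exchange at the start of a round. Define $\tilde w_i(e)=-1$ if $e\in S_i$ and $i$ is blocked at $e$, and $\tilde w_i(e)=w_i^t(e)$ otherwise. Call $i$ \emph{calm} if $S_i$ is a minimum base for $\tilde w_i$. The round begins with R1, and then applies R2 or R3 as long as possible.
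\begin{description}
\item[R1.] Perform an improving exchange of value $t$.
\item[R2.] Suppose that the last exchange entered $e$ and that some player is not calm. Choose such a player $j$ with minimum $p_e(j)$. Perform an improving exchange $(j,e,e')$ of value below $t$ after which $j$ is calm.
\item[R3.] Suppose that all players are calm, but some improving exchange $(j,e,\cdot)$ has value below $t$. Perform an improving exchange $(j,e,e')$ of value below $t$ after which $j$ is calm.
\end{description}
We split each exchange into a \emph{departure} and an \emph{arrival}. Between the two, the mover already has her new base, but is counted on neither of the two resources. We show by induction that the required exchanges exist and that all players are calm after each departure.

Consider R1, with exchange $(i,e,e')$. By \eqref{EQtrunc}, each $S_j$ is minimum for $w_j^t$, and so is the new base of $i$. If $i$ is blocked at $e$, her departure changes no weight. Otherwise, it can only lower the weights of $e$, and for each affected nonuser $j$ it leaves $w_j(e)\ge w_i(e)>t$. Hence each $S_j$ remains minimum for $w_j^t$, and thus for $\tilde w_j$.

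Consider R2, and let $i$ be the player who has just arrived at $e$. Her arrival can only raise weights of $e$, and a user who becomes blocked stays calm. So $j$ is an unblocked user of $e$ with $j\neq i$ and $p_e(j)\ge p_e(i)$. Lemma \ref{LEMmatroid}(b) gives an exchange $(j,e,e')$ that makes her calm. It satisfies $w_j^t(e')<w_j^t(e)$, so it is improving and has value below $t$. After the departure of $j$, the players ahead of her are calm by the choice of $j$, and $i$ is calm because $w_i(e)$ has not increased. For any other player $k$, put $q=p_e(k)\ge p_e(j)$. Compared with the moment before the arrival of $i$, the number $n_e^{\le q}$ is unchanged and $n_e^{<q}$ has not decreased. So either $w_k(e)$ is unchanged or $k$ has become blocked at $e$. In both cases she is calm.

Consider R3. Since $j$ is calm, she is blocked at $e$. Raising $\tilde w_j(e)$ from $-1$ to $t$ destroys the minimality of $S_j$, and Lemma \ref{LEMmatroid}(b) gives the required exchange. Her departure changes no weight. This completes the induction.

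When a round ends, no improving exchange has value below $t$. Thus $t$ never decreases. To count the exchanges, call a triple $(e,q,k)$ with $q\in p_e(N)$ and $1\le k\le n$ \emph{filled} if
$$
\phi_e(k)\le t \quad\mbox{and}\quad \bigl(n_e^{\le q}\ge k \mbox{ or } n_e^{<q}\ge K_e\bigr).
$$
The departure of a blocked player keeps all filled triples filled. So does the departure of an unblocked player $i$ in R1, because $\phi_e(k)\le t<w_i(e)$ implies $k\le n_e^{\le p_e(i)}-1$.

Now consider the arrival of a player $i$ at $e$, together with the next departure if R2 applies. Put $q=p_e(i)$. No number $n_e^{\le q'}$ or $n_e^{<q'}$ decreases. Moreover, the triple $(e,q,n_e^{\le q}+1)$ becomes newly filled, unless a player $j$ with $p_e(j)=q$ departs. In that exceptional case $w_j(e)=w_i(e)$, so the exchange of $j$ has smaller value than that of $i$. There are at most $mn$ possible values. Hence every $mn$ consecutive exchanges fill a new triple, and so does the last exchange. As there are at most $mn^2$ triples, the theorem follows.
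\end{proof}

In a singleton game, all exchanges above are best responses, and replacing an infinite delay by $L$ does not change the better responses. Setting $K_e=1$, we extend a theorem of \cite{AGMRV08} from consistent to inconsistent priorities.

\begin{corollary}
\label{CORinf}
In a non-player-specific singleton congestion game with inconsistent priorities in the sense of \cite{AGMRV08}, an equilibrium is reachable from every profile by at most $m^2n^3$ best responses.
\end{corollary}

\section{Long Sequences of Better Responses}
\label{SEClong}

This section proves Theorem \ref{THMmain}(ii). Two effects are responsible for the hardness. If a function is not pessimistic, then one arriving player can drive two players away, which makes room for a player further behind. This lets us copy and negate information, but only from cheap resources to expensive ones. If a function is not optimistic, then a player can be driven to a cheap resource by a newcomer tied with her. This carries information in the opposite direction.

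Since the players may move in any order, we use circuits that work under arbitrary delays.

\subsection{Asynchronous Circuits}
\label{SECcircuit}

A \emph{circuit} is a sequence of Boolean variables called \emph{signals}. The first signal, the \emph{root}, has the constant value $1$. Every other signal is produced by a component whose arguments are distinct earlier signals. A component reads each argument through a \emph{pin}, which is a further Boolean variable. We write $\neg v$ for an argument $v$ whose pin is read negated.

The \emph{line} of a signal $v$ consists of $v$ followed by its pins, in the order of the signals that they feed. A pin is \emph{excited} if it differs from its predecessor on the line, and the line is \emph{settled} if none of its pins is excited. Thus a change of $v$ reaches its readers one after another. A \emph{pair} is a tuple $X=(X^0,X^1)$ of signals. We use three kinds of components.

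\begin{description}
\item[Gates.] A signal $\AND(v_1,v_2)$ or $\OR(v_1,v_2)$ is excited if it differs from the conjunction or the disjunction of its pins. A signal $\CG(v_1,v_2)$ or $\CG(v_1,v_2,v_3)$ is excited if it differs from each of its pins. This is Muller's C-element.
\item[Selectors.] For a pair $X$ and a signal $a$, the selector $\SEL(X;a)$ is the pair of consecutive signals $(\CG(X^0,a),\CG(X^1,a))$, where the two gates share a single pin for $a$.
\item[Sequencers.] A sequencer has a \emph{call} signal fed by a \emph{start} pin, and a later \emph{done} signal fed by a \emph{reply} pin. Its state is a position in the cycle
\begin{align}
\label{EQcycle}
\mbox{start}\up,\ \mbox{call}\up,\ \mbox{reply}\up,\ \mbox{call}\dn,\ \mbox{reply}\dn,\ \mbox{done}\up,\ \mbox{start}\dn,\ \mbox{done}\dn,
\end{align}
where $\up$ is a rise to $1$ and $\dn$ is a fall to $0$. Each of its two signals is excited when its change comes next. This is the S-element of handshake circuits \cite{Ber93}.
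\end{description}
The argument of a reply pin may come later than the call signal, and this is the only form of feedback. We require that the pin of the first argument of each C-gate, including those in selectors, be the last pin of its line.

A circuit comes with an initial state in which no signal is excited, the pins of the root are $0$, and all other lines are settled. An \emph{execution} flips an arbitrary excited variable as long as there is one. The circuit is \emph{safe} if every execution has the following properties.
\begin{description}
\item[(S1)] A signal changes only when its line is settled.
\item[(S2)] An excited signal stays excited until it changes.
\item[(S3)] The pins of a sequencer change only in their turn in \eqref{EQcycle}.
\item[(S4)] For each selector $\SEL(X;a)$ and at each time, some side $b\in\{0,1\}$ is \emph{idle}, which means that $X^b$, its pin, and the output $\CG(X^b,a)$ are all $0$.
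\end{description}

\subsection{Evaluating Quantified Boolean Formulas}

Let $\Psi=Q_1\xi_1\cdots Q_h\xi_h\,\psi$ be a quantified Boolean formula, where $\psi$ is built from literals by binary conjunctions and disjunctions. We may assume that no connective has two identical operands. By adding a variable, we may also assume that $\xi_h$ does not occur in $\psi$.

\begin{proposition}
\label{PROPqbf}
One can construct in polynomial time a safe circuit with $O(h+|\psi|)$ signals such that all executions are finite, have at least $2^h$ steps, and end in the same state. In that state, a designated signal equals the truth value of $\Psi$.
\end{proposition}

A pair $X$ \emph{encodes} a bit $b$ if $X^b=1$ and $X^{1-b}=0$. Negation swaps the two signals of a pair. For pairs $X,Y$ and a signal $v$, put
\begin{align*}
X\wedge Y&=(\OR(X^0,Y^0),\AND(X^1,Y^1)), & |X|&=\OR(X^0,X^1),\\
X\vee Y&=(\AND(X^0,Y^0),\OR(X^1,Y^1)), & v\cdot X&=(\AND(v,X^0),\AND(v,X^1)).
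\end{align*}

We build nested subcircuits $\cC_1\supset\dots\supset\cC_{h+1}$. The subcircuit $\cC_k$ receives a request signal $r_k$ and answers on a pair $V_k$. The signal $r_1$ is the root. For $k\le h$, the subcircuit $\cC_k$ calls $\cC_{k+1}$ twice, announcing the value of $\xi_k$ on a pair $Z_k$. Write $r,V,Z,r',V'$ for $r_k,V_k,Z_k,r_{k+1},V_{k+1}$. Then $\cC_k$ has three sequencers $\sigma,\sigma_0,\sigma_1$ and the following signals, in this order, where $b$ ranges over $\{0,1\}$.
\begin{enumerate}
\item The call signal $c$ of $\sigma$, with start $r$.
\item The call signal $Z^0$ of $\sigma_0$, with start $c$, and the call signal $Z^1$ of $\sigma_1$, with start $\neg c$.
\item $r'=|Z|$, followed by the signals of $\cC_{k+1}$, which end with $V'$.
\item $Y_b=Z^b\cdot V'$, and then $M_b=\SEL(Y_b;r)$.
\item $|V'|$, and then $B=\SEL(Z;|V'|)$.
\item $W=M_0\wedge M_1$ if $Q_k=\forall$, and $W=M_0\vee M_1$ if $Q_k=\exists$.
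\item $|M_b|$, and then $u_b=\AND(B^b,|M_b|)$.
\item The done signal $o_b$ of $\sigma_b$, with reply $u_b$.
\item $u=\CG(o_0,\neg o_1)$, and then the done signal $o$ of $\sigma$, with reply $u$.
\item $a=\CG(o,|M_0|,|M_1|)$, and then $V=\SEL(W;a)$.
\end{enumerate}
The pair $M_b$ stores the answer for $\xi_k=b$.

The innermost subcircuit $\cC_{h+1}$ begins with pairs $X_1,\dots,X_\ell$. These are $X_k=r_{h+1}\cdot Z_k$ for $k<h$, followed by one pair for each connective of $\psi$, from the leaves upward. Next come the signals $|X_j|$ and $a_j=\CG(|X_j|,a_{j-1})$ for $j=1,\dots,\ell$, where $a_0=r_{h+1}$. Finally, $V_{h+1}=\SEL(W;a_\ell)$, where $W$ is the pair representing $\psi$.

The \emph{variables of} $\cC_k$ are its signals, their pins other than those of $V_k$, and the pins of $r_k$. We say that $\cC_k$ is \emph{at rest} if all these variables are $0$, except that each signal $o_1$ and its pin are $1$. In this state, each $\sigma_1$ waits for start$\dn$, and each other sequencer waits for start$\up$. Initially $\cC_1$ is at rest.

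Bits $\xi_1,\dots,\xi_{k-1}$ are \emph{supplied} to $\cC_k$ if the following holds for each $j<\min\{k,h\}$. The pin of $Z_j^{1-\xi_j}$ in $\cC_{h+1}$ stays $0$, and that of $Z_j^{\xi_j}$ is or eventually becomes $1$ and then stays $1$.

\begin{lemma}
\label{LEMmodule}
Suppose that $\cC_k$ is at rest, the pins of $V_k$ are $0$, and $\xi_1,\dots,\xi_{k-1}$ are supplied. Let $\chi$ be the truth value of $Q_k\xi_k\cdots Q_h\xi_h\,\psi$.
\begin{enumerate}
\item[(a)] If $r_k$ rises and stays $1$, then $V_k^\chi$ rises and $V_k^{1-\chi}$ stays $0$. By the time $V_k^\chi$ rises, the line of $r_k$ is settled, $r_{h+1}$ has risen $2^{h+1-k}$ times, and $\cC_{k+1}$ is at rest if $k\le h$.
\item[(b)] If the line of $V_k^\chi$ then settles, and afterwards $r_k$ falls and stays $0$, then $V_k^\chi$ falls. At that moment $\cC_k$ is at rest.
\end{enumerate}
Both parts involve finitely many changes in $\cC_k$ and no violation of {\rm(S1)--(S4)} there. If $k\le h$, the bits need to be supplied only until $V_k^\chi$ rises.
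\end{lemma}

\begin{proof}
We use downward induction on $k$. Let $k=h+1$. In (a), variables only rise. In each pair $X_j$, exactly the signal that encodes the correct value rises. The signal $V_k^\chi$ waits for the last pin of $W^\chi$ and for $a_\ell$. In turn, $a_\ell$ waits for the last pin of $r_k$ and for every $|X_j|$. Hence all other changes precede the rise of $V_k^\chi$. In (b), the same variables fall, and $V_k^\chi$ falls last for the same reason. Each variable changes at most once in each part, and all changes in a part have the same direction. So (S1) and (S2) hold, and side $1-\chi$ of the selector is idle throughout.

Let $k\le h$. We first describe \emph{call} $b$, which lasts from the rise of $Z^b$ to the rise of $o_b$. Assume that $r=1$ and that, just before the call, $\cC_{k+1}$ is at rest and
\begin{align}
\label{EQclean}
\mbox{$Z$, $r'$, $V'$, $|V'|$, $B$, $u_0$, $u_1$, and all their pins are $0$.}
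\end{align}
Assume the same of $Y_b$, $M_b$, and $|M_b|$. Let $\chi_b$ be the truth value of the rest of the formula when $\xi_k=b$.

After $Z^b$ rises, $r'$ rises. By induction, so does $(V')^{\chi_b}$. Then $Y_b^{\chi_b}$, $M_b^{\chi_b}$, and $|M_b|$ rise in this order. Independently, $|V'|$ and $B^b$ rise in this order. The signal $u_b$ waits for both chains. The last pin of $Z^b$ feeds $B^b$, that of $(V')^{\chi_b}$ feeds $|V'|$, and that of $M_b^{\chi_b}$ feeds $|M_b|$. Hence, when the reply of $\sigma_b$ rises, all signals just mentioned have settled lines. The only possible exception is $|M_b|$, which does not change again in part (a).

Now $Z^b$ falls, then $r'$, and by induction $(V')^{\chi_b}$, which leaves $\cC_{k+1}$ at rest. Then $|V'|$, $B^b$, $u_b$, and the reply fall in this order, and $o_b$ rises. Since $B^b$ waits for both $|V'|$ and the last pin of $Z^b$, condition \eqref{EQclean} holds again. The supply required by the induction is available. For $k<h$, the signal $Z^b$ stays $1$ until $\cC_{k+1}$ has answered, and for $k=h$ the subcircuit $\cC_{h+1}$ does not read $Z$.

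During the second half of the call, $Y_b^{\chi_b}$ becomes excited. It stays excited until it falls, because its pin for $Z^b$ is $0$ by the end of the call and remains $0$. The falls of $Y_b^{\chi_b}$ and its pin may be delayed, but they have no effect while $r=1$. Thus $M_b$ keeps encoding $\chi_b$. The call does not affect $Y_{1-b}$, $M_{1-b}$, $B^{1-b}$, or $u_{1-b}$, since all pins of $Z^{1-b}$ are $0$.

We now prove (a). After $r$ rises, $c$ rises. This starts call $0$ and makes $o_1$ fall. The signal $u$ rises only after $o_0$ has risen and $o_1$ has fallen, and then the line of $c$ is settled. Next $c$ falls, which makes $o_0$ fall and starts call $1$. The signal $u$ falls only after $o_0$ has fallen and $o_1$ has risen. Then $o$ and $a$ rise. Meanwhile, $W^\chi$ rises and $W^{1-\chi}$ stays $0$. Finally $V^\chi$ rises. The last pin of $r$ feeds $M_1$, and the last pins of $|M_0|$ and $|M_1|$ feed $a$. So the only changes that can still be pending are the falls of the signals $Y_b^{\chi_b}$ and their pins. From now on the pins of $r_{h+1}$ are $0$, and the supply is irrelevant.

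In (b), variables only fall. The signal $o$ falls by \eqref{EQcycle}. Each $M_b^{\chi_b}$ falls after its pins for $r$ and $Y_b^{\chi_b}$ have fallen. The signals $W^\chi$, $|M_0|$, $|M_1|$, and $a$ follow. The signal $V^\chi$ waits for all these changes, so $\cC_k$ is at rest when it falls.

In the order just described, the cause of a change is withdrawn only after the change has occurred, and a signal changes again only after its last pin has followed it. This gives (S1) and (S2). Each sequencer runs once through \eqref{EQcycle}, which gives (S3). For (S4), side $1-b$ of $B$ is idle during call $b$, and both sides are idle outside the calls. Side $1-\chi_b$ of $M_b$ and side $1-\chi$ of $V$ are idle throughout.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PROPqbf}]
Apply Lemma \ref{LEMmodule}(a) with $k=1$, regarding the root as having just risen. Once the pending falls have occurred, no variable is excited, and the proof of the lemma determines every value. The designated signal is $V_1^1$.
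\end{proof}

\subsection{From Circuits to Singleton Games}

\begin{proposition}
\label{PROPsim}
Fix rational-valued delay functions $f$ and $g$ such that $f$ is nonsaturating and not pessimistic, and $g$ is not optimistic. Given a safe circuit with $\nu$ signals, one can construct in polynomial time a singleton game in $\cG(\{f,g\})$ and an initial profile with the following properties.
\begin{enumerate}
\item[(a)] Every maximal sequence of better responses simulates an execution, with at least one and finitely many moves per step. Each signal other than the root is represented by the choice of one player. The final state of a finite execution determines the final profile.
\item[(b)] There are $O(\nu)$ players and resources. Each player has at most two strategies, and each resource is available to $O(1)$ players. The coefficients $\alpha_e,\beta_e$ are integers of size $O(\nu)$, and the two weights of a player with two strategies always differ by at least $1$.
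\end{enumerate}
\end{proposition}

\begin{proof}
A player is \emph{fixed} if she has one strategy and \emph{mobile} if she has two. A mobile player \emph{prefers} the resource of smaller weight. We allow negative $\beta_e$ until the end of the proof.

\paragraph{Resources.}
We use four kinds of resources, besides private resources available to a single player.

A \emph{queue} has strict priorities and a delay function $\alpha f+\beta$. For a mobile player of the queue, let $\delta(k)$ be her weight when $k$ mobile players ahead of her are present. She \emph{detects} $k$ if $\delta(k-1)<\delta(k)$. Since $f$ is nonsaturating, \eqref{EQaxiom} implies that $f(x,1)<f(x+1,1)$ for infinitely many $x$. By placing fixed players ahead of her, we can therefore make her detect any prescribed $k\ge1$. She then also detects infinitely many larger numbers.

A \emph{wire} is a queue in which the fixed players come first and the mobile players detect $1$. We scale it so that $\delta(0)$ is a prescribed \emph{level} and $\delta(1)=H$, where $H$ is a large number chosen later. Unless stated otherwise, a wire has two mobile players, a \emph{writer} and, behind her, a \emph{reader}. The weight of the writer is always the level. We will ensure that
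\begin{align}
\label{EQwire}
\mbox{the weights of the reader at her other resource lie strictly between the level and $H$.}
\end{align}
Then the reader prefers to be off the wire exactly when the writer is on it.

A \emph{relay} has two tied mobile players. Choose $x,y$ with $g(x,y)<g(x,y+1)$. Place $x$ fixed players ahead of the two, and $y-1$ fixed players level with them. By scaling $g$, each of the two has weight $\rho_1$ if the other is absent and $\rho_2$ if the other is present, for any prescribed $\rho_1<\rho_2$.

For a \emph{splitter}, note that one of the sequences $f(0,k),f(1,k-1),\dots,f(k-1,1)$ is not constant, because $f$ is not pessimistic. Its last term is the largest by \eqref{EQaxiom}. Hence there are $x,y$ with
$$
f(x,y+1)<f(x+1,y).
$$
A splitter has a delay function $\alpha f+\beta$. A mobile player $i$ and $x$ fixed players come first. Next come two mobile players $\pi,\pi'$ and $y-1$ fixed players, all tied. The \emph{window} is the open interval between $\alpha f(x,y+1)+\beta$ and $\alpha f(x+1,y)+\beta$. We arrange that it contains all weights of $\pi$ and $\pi'$ at their other resources. Then each of them prefers to be off the splitter exactly when $i$ is on it. We use splitters in three ways.
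\begin{itemize}
\item In a \emph{fork}, $\pi$ and $\pi'$ are the writers of two wires.
\item In an \emph{inverter}, the other resources of $\pi$ and $\pi'$ are private. A further mobile player $j$ comes last, and she is the writer of a wire. We insert fixed players just ahead of $j$ so that her weight strictly increases when the number of $i,\pi,\pi'$ present goes from one to two. The level of her wire lies strictly between these two weights. Thus $j$ prefers the wire exactly when at least two of $i,\pi,\pi'$ are on the splitter.
\item A \emph{tap} is an inverter in which the other resource of $\pi$ is the queue of a component.
\end{itemize}
When $i$ enters an inverter or a tap, the number of $i,\pi,\pi'$ present runs through $2,3,2,1$. When she leaves, it runs through $1,0,1,2$. In both cases the preference of $j$ changes exactly once, namely after both $\pi$ and $\pi'$ have moved.

\paragraph{Lines.}
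Each signal is represented by the writer of a wire; for the root she is fixed. The line of the signal becomes a chain of wires and splitters, in which the reader of each wire is the player $i$ of the next splitter. Each pin except the last is represented by the player $\pi$ of a tap. The last pin is represented by the reader of the last wire, whose other resource is the queue of the component.

For the first argument of a C-gate, we end the chain with a tree of forks. Its pin is then represented by a \emph{bundle} of readers of any desired size, and we regard the pin as changed once all of them have moved. By inserting inverters, we arrange that the players of a pin are on the queue exactly when the component reads the value $1$. For start pins we choose the opposite convention.

Apart from the first writer, the preferences in a chain depend only on the preceding players of that chain. Suppose that all these players are where they prefer to be, and that the first writer moves once. Then each of the others moves exactly once, the pins change in the order of the line, and everyone has moved when the last pin has changed.

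\paragraph{Gates.}
A gate has a queue containing its $T$ pin players and, behind them, a \emph{sensor} $s$. The other resource of $s$ is a relay, which she shares with the writer $j$ representing the signal. Let $(k_1,k_2)$ be $(1,1)$ for $\OR$, $(2,2)$ for $\AND$, and $(1,T)$ for $\CG$. We make $s$ detect $k_1$ and $k_2$; for a C-gate this is achieved by choosing the size of the bundle. Choose the relay and the level $\lambda$ of the wire of $j$ so that
$$
\delta(k_1-1)<\rho_1<\delta(k_1),\qquad
\delta(k_2-1)<\rho_2<\delta(k_2),\qquad
\rho_1<\lambda<\rho_2.
$$
The value $0$ is represented by $s$ on the queue and $j$ on the relay. The value $1$ is represented by $s$ on the relay and $j$ on the wire. In neither position does $j$ want to move. In the first, $s$ wants to move exactly when at least $k_2$ pin players are present. In the second, she wants to move exactly when fewer than $k_1$ are present. Thus $s$ wants to move exactly when the signal is excited. After her move, $j$ wants to move, and by (S2) the sensor does not want to return before $j$ has done so.

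This remains true while a bundle has only partly moved. Its pin is then excited, so the C-gate is not excited, since otherwise flipping the pin would violate (S2). Correspondingly, the number of pin players present is neither $0$ nor $T$, and $s$ stays where she is.

\paragraph{Selectors.}
The two gates of $\SEL(X;a)$ share one queue. Its mobile players are, in order, the pin player of $a$, a bundle of size $T_0$ for $X^0$, a sensor $s_0$, a bundle of size $T_1>T_0$ for $X^1$, and a sensor $s_1$. Each sensor has her own relay and writer. We take $(k_1,k_2)=(1,T_0+1)$ for $s_0$ and $(k_1,k_2)=(2,T_1+2)$ for $s_1$. This is possible by choosing first $T_0$, then fixed players behind $s_0$, and then $T_1$.

The sensor $s_0$ behaves as in an ordinary C-gate. If side $0$ is idle, then $s_0$ is on the queue and the first bundle is absent, so $s_1$ also behaves as in a C-gate. If side $1$ is idle, then at most $T_0+2<T_1+2$ mobile players ahead of $s_1$ are present, so she correctly stays on the queue. By (S4), there is no other case.

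\paragraph{Sequencers.}
A sequencer has a wire $F$ with three mobile players, a relay $R$, and a queue $A$:
\begin{align*}
F&\colon\ \mbox{the start player, then a player $s'$, then the writer $j_c$ of the call signal};\\
R&\colon\ \mbox{the players $s$ and $s'$};\\
A&\colon\ \mbox{the reply player, then $s$, then the writer $j_o$ of the done signal}.
\end{align*}
In $A$, the fixed players come first and the mobile players detect $1$, with weights $\delta(0)<\delta(1)$. Let $\lambda$, $\lambda_c$, and $\lambda_o$ be the levels of $F$ and of the wires written by $j_c$ and $j_o$. We require
\begin{align}
\label{EQseq}
\rho_1<\lambda<\lambda_c<\delta(0)<\lambda_o<\rho_2<\delta(1)<H.
\end{align}
The call signal is $1$ when $j_c$ is on $F$, and the done signal is $1$ when $j_o$ is on $A$. By \eqref{EQseq}, $j_c$ prefers $F$ exactly when no other mobile player is on $F$. The same holds for $j_o$ and $A$.

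Before start$\up$, the start player is on $F$, $s'$ is on $R$, $s$ is on $A$, and the reply player is off $A$. Both writers are on their own wires, and none of $s,s',j_c,j_o$ wants to move. By (S3), the pins change in the following order, and in each case the listed moves are the only ones available to these four players.
\begin{description}
\item[start$\up$.] The start player leaves $F$, and $j_c$ enters it. The player $s'$ stays on $R$ since $\rho_1<\lambda$.
\item[reply$\up$.] The reply player enters $A$. Then $s$ moves to $R$ since $\rho_2<\delta(1)$. Next $s'$ moves to $F$ since $\lambda<\rho_2$, and $j_c$ leaves $F$.
\item[reply$\dn$.] The reply player leaves $A$, and $j_o$ enters it. The player $s$ stays on $R$ since $\rho_1<\delta(0)$.
\item[start$\dn$.] The start player enters $F$. Then $s'$ moves to $R$ since $\rho_2<H$. Next $s$ moves to $A$ since $\delta(0)<\rho_2$, and $j_o$ leaves $A$.
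\end{description}
This realizes \eqref{EQcycle} and restores the original positions.

\paragraph{Choice of the coefficients.}
We group the resources into \emph{blocks}. The queue of a gate or a selector forms a block together with its relays, its taps, their private resources, and the wires written from these. The same is done for $F$ and, separately, for $A$ in each sequencer, leaving out the relay $R$. Each fork and each remaining inverter forms a block with its private resources and the wires written from it.

There are finitely many types of blocks. For each type, we fix rational coefficients satisfying the requirements inside the block, in the following order: the queue, the relays and output levels, the windows of the taps, and the remaining levels and private resources. Apart from the weights at least $H$ on wires, all weights in a block then lie in an interval of bounded length. Adding a common constant to them preserves these requirements.

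The arguments of a component are distinct earlier signals. Hence the blocks can be ordered so that the other resource of each reader lies in a later block than her wire, and so that $A$ comes later than $F$ in each sequencer. Shift the $k$-th block by $k$ times a sufficiently large constant, and choose $H=O(\nu)$ above all the resulting intervals. Then \eqref{EQwire} holds, and the relays $R$ can be chosen to satisfy \eqref{EQseq}.

No mobile player is ever indifferent between her two resources, and all coefficients and weights have bounded denominators. Adding a common constant to all delays and multiplying them by a common integer therefore yields (b).

\paragraph{Simulation.}
Place the players of the components according to the initial state. Place the players of each chain where they prefer to be, treating the chain of the root as if its writer had just arrived. We now argue by induction on the number of moves. By (S1), the first writer of a chain moves only when the previous change has passed through the whole chain. By (S2)--(S4), the components behave as described. Hence each move either flips an excited variable or is one of boundedly many moves preparing such a flip. Moreover, some player wants to move exactly when some variable is excited. If none is, the state of the circuit determines all positions. This proves (a).
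\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem \ref{THMmain}]
Part (i) follows from Theorem \ref{THMopt} and from Theorem \ref{THMpes} with $K_e=\infty$.

In case (ii), the set $\cD$ contains a function $f$ that is not pessimistic and a function $g$ that is not optimistic, possibly with $f=g$. Propositions \ref{PROPqbf} and \ref{PROPsim} turn $\Psi$ into a singleton game in $\cG(\cD)$ with $O(h+|\psi|)$ players, each having at most two strategies. Exactly one equilibrium is reachable, and reaching it takes at least $2^h$ moves. In this equilibrium, the writer of $V_1^1$ is on her wire if and only if $\Psi$ is true.

Taking $\psi=\xi_1$ gives the bound $2^{\Omega(n)}$. Since evaluating $\Psi$ is PSPACE-complete \cite{SM73}, the problem $\textsc{Reach}(\cD)$ is PSPACE-hard. It belongs to PSPACE by Savitch's theorem \cite{Sav70}, because a sequence of better responses can be guessed one move at a time.
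\end{proof}

\begin{remark}
The functions $f$ and $g$ play separate roles. In particular, the two tractable cases cannot be mixed: part (ii) applies to $\cD=\{x,\ x+y\}$.
\end{remark}

\section{Conclusion}

In non-player-specific priority-based matroid congestion games, a pure Nash equilibrium can always be computed in polynomial time. Whether the players can reach one quickly depends on how ties are charged. For nonsaturating delay functions, only the two extreme rules guarantee a short sequence of better responses.

Three questions are not settled here. Theorems \ref{THMopt} and \ref{THMpes} cover some delay functions that attain a maximum, but we have not classified all of them. Corollary \ref{CORmachines} uses different speeds, and we do not know whether it holds for identical machines. Finally, our short sequences require a carefully chosen order of moves, and we have not analyzed random orders in the tractable cases.

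\appendix

\section{Omitted Proofs}
\label{APP}

\subsection{Proof from Section \ref{SECpre}}

\begin{proof}[Proof of Lemma \ref{LEMmatroid}]
Part (a) is the standard optimality criterion for matroid bases \cite{Sch03}. For (b), let $w$ denote the weights after the increase, and let $B'$ be a minimum base. The base $B$ is still minimum among the bases containing $e$, so $e\notin B'$. By the symmetric exchange property \cite{Sch03}, there is $e'\in B'\setminus B$ such that both $B-e+e'$ and $B'+e-e'$ are bases. The latter contains $e$, and hence $w(B'+e-e')\ge w(B)$. It follows that $w(B-e+e')\le w(B')$.
\end{proof}

\subsection{Proof from Section \ref{SECdich}}

\begin{proof}[Proof of Corollary \ref{CORmachines}]
If a machine needs time $\tau$ per job, the expected completion time of a job on it is $\tau f(x,y)$ with $f(x,y)=x+(y+1)/2$. Apply Propositions \ref{PROPqbf} and \ref{PROPsim} with $g=f$, and regard the resources as machines and the players as jobs. Let the constant $\kappa$ bound the number of jobs to which one machine is available.

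We first remove the constants $\beta_e$. Put
$$
\Lambda=4\kappa\max_e\alpha_e^2,\qquad
k_e=\left\lceil\frac{\beta_e+\Lambda}{\alpha_e}\right\rceil,\qquad
\tau_e=\frac{\beta_e+\Lambda}{k_e}.
$$
Then $0\le\alpha_e-\tau_e\le\alpha_e^2/\Lambda\le1/(4\kappa)$. Let machine $e$ need time $\tau_e$ per job, and add $k_e$ fixed jobs ahead of all others. The delay of an original job becomes $\Lambda+\beta_e+\tau_ef(x,y)$. This differs from its old delay plus $\Lambda$ by at most $1/4$. By Proposition \ref{PROPsim}(b), no preference changes.

We next make every machine available to every job. Let $\nu_e$ be the number of jobs to which $e$ is available so far, and put $\Gamma=\max_e\tau_e(\nu_e+1)$. Behind these jobs, add one class of $\lceil4\Gamma/\tau_e\rceil$ new jobs, initially on $e$. Call all these jobs \emph{native} to $e$, and put every other job into one last class of $e$.

Suppose that every job is on a machine to which it is native. Then a new job on $e$ has delay at most $\tau_e\nu_e+2\Gamma+\tau_e\le3\Gamma$, and every other job has delay at most $\Gamma$. A job moving to a machine to which it is not native would have delay more than $4\Gamma$. Hence such a move is never a better response, and the sequences of better responses are exactly those of the original game.

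For a circuit with $\nu$ signals, we have $\Lambda,\Gamma=O(\nu^2)$ and $\tau_e\ge3/4$. So there are $O(\nu^3)$ jobs in total. Both claims now follow as in the proof of Theorem \ref{THMmain}(ii).
\end{proof}

\end{document}
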